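\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator*{\argmax}{arg\,max}
\def\R{\mathbb{R}}

\newtheorem{thm}{Theorem}[section]
\newtheorem*{mainthm}{Main Result}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\newtheorem{st}[thm]{Statement}
\newtheorem{as}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\usepackage[hidelinks]{hyperref}

\title[The lattice theorem for supermodular games]{A direct proof of the lattice theorem for supermodular games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We give a short self-contained proof that the Nash equilibria of a supermodular game form a nonempty complete lattice, when the feasible profiles form a compact sublattice (for topologies finer than the interval topologies) and each payoff is upper semicontinuous in the player's own strategy. The set of players is arbitrary. Supermodularity is taken in a sense that includes those of Topkis and Zhou. The theorem was stated by Yu, for finitely many players, with a weaker definition. Two examples show that it is false if that definition is read literally.
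\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
This note simplifies the proof of a theorem on the order structure of Nash equilibria. We consider a game $G=(N,\{S_i\}_{i\in N},S,\{f_i\}_{i\in N})$ in which player $i\in N$ chooses from a lattice $S_i$ and receives the payoff $f_i$. The choices are jointly constrained to lie in a sublattice $S\subset\prod_iS_i$, which may be smaller than the product.

For supermodular games in Euclidean spaces, a least and a greatest equilibrium were found by Topkis \cite[Theorem 3.1]{Top79}. The completeness of the lattice of equilibria is due to Zhou \cite[Theorem 2]{Zho94} when $S=\prod_iS_i$, and to Topkis \cite[Theorem 4.2.1]{Top98} when $S$ is a compact sublattice of a Euclidean space. Yu repaired a step in Zhou's argument and stated a common generalization.

\begin{st}[{\cite[Theorem 4.2]{Yu24a}}]\label{st:Yu}
Let $G$ be a supermodular game with finitely many players. Give each $S_i$ a topology finer than its interval topology. Suppose that $S$ is a closed compact subset of the product, and that each payoff is upper semicontinuous in the player's own feasible strategy. Then the Nash equilibria form a nonempty complete lattice.
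\end{st}

The word ``supermodular'' needs care here. Classically, supermodularity and increasing differences are imposed on a product containing $S$. In \cite[Definition 3.8]{Yu24a} they are imposed only inside $S$. \emph{With that literal definition, Statement \ref{st:Yu} is false}: the equilibria may fail to form a lattice (Example \ref{eg:finite}, with four profiles) and may fail to exist (Example \ref{eg:empty}). The gap is in \cite[Lemmas 4.6 and 4.7]{Yu24a}, where Topkis's monotonicity theorem is invoked to show that best responses are increasing.

We therefore call $G$ supermodular when it satisfies the inequality on which that step relies (Definition \ref{df:super}). This covers the classical definition, with arbitrary strategy lattices. It also covers Yu's literal definition when $S=\prod_iS_i$ or when the $S_i$ are chains.

\begin{mainthm}[Theorem \ref{thm:main}]
Let $N$ be any nonempty set. Give each $S_i$ a topology finer than its interval topology. Suppose that the sublattice $S$ is nonempty and compact, and that each payoff is upper semicontinuous in the player's own feasible strategy. If $G$ is supermodular in the sense of Definition \ref{df:super}, or more generally if all individual best responses are increasing, then the Nash equilibria form a nonempty complete lattice.
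\end{mainthm}

Thus we obtain Statement \ref{st:Yu} for every game in which the conclusion of \cite[Lemma 4.6]{Yu24a} holds. We need neither the closedness of $S$ nor the finiteness of $N$. For infinite $N$, the lattice structure is asserted in \cite[Theorems 4.11 and 4.12]{Yu24a} only for games in product form; otherwise only existence is asserted, under extra continuity hypotheses.

When $S$ is not a product, simultaneous best responses may leave $S$. Following Topkis, Yu gets around this by maximizing a sum of payoffs, as in \cite{NI55}, and applying Zhou's fixed point theorem \cite[Theorem 1]{Zho94} to the resulting correspondence. Its values must then be shown to be subcomplete. This takes two theorems on compact sublattices, which rest on the Frink--Birkhoff theorem \cite{Bir} and on a theorem of Al\`o and Frink \cite{AF66}. The later treatment in \cite[Section 5]{Yu24c} keeps the sum of payoffs and uses a stronger fixed point theorem. Echenique's short proof of Zhou's fixed point theorem \cite{Ech05} shortens one link of this chain.

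Our proof dispenses with the chain. We move one player at a time, so we never leave $S$ and need no joint best response. A single finite intersection argument replaces the results on subcompleteness. We use no fixed point theorem, no monotone selection and no transfinite iteration. The only outside fact is that an upper semicontinuous function on a nonempty compact space attains its maximum.

Several ideas are borrowed. Taking the infimum of the points that are pushed downwards is Tarski's method \cite{Tar55}, adapted to correspondences by Veinott \cite{Vei92} and Zhou \cite{Zho94}. Lemma \ref{lm:between} is a variant of the usual argument that compactness gives completeness, as in the proof of \cite[Theorem 2.11]{Yu24a}. Lemmas \ref{lm:classical} and \ref{lm:inc} are Topkis's monotonicity argument \cite[Section 2.8]{Top98}. Players move in turn in one of the algorithms of \cite[Section 4]{Top79}, and Neary \cite[Proposition 2]{Nea26} uses such moves to construct meets and joins of equilibria in finite games with two actions. What we add is the observation that Tarski's method applies directly to the whole family of individual best responses on $S$, because each of them changes only its own coordinate.

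Section \ref{sec:order} contains the compactness lemma. Section \ref{sec:game} fixes the definitions and gives the two counterexamples, which are not needed for the proof. The theorem is proved in Section \ref{sec:main}.

\section{Partial order and compactness}\label{sec:order}
For subsets $A,Q$ of a poset, $A\le Q$ means that $a\le q$ for all $a\in A$ and $q\in Q$. We omit the braces around singletons. Compact spaces need not be Hausdorff.

\begin{df}
A nonempty poset is a \emph{complete lattice} if each of its subsets has a supremum and an infimum. The \emph{interval topology} of a poset is the coarsest topology in which all the sets $\{x:x\ge a\}$ and $\{x:x\le a\}$ are closed.
\end{df}

If every subset of a poset, including the empty one, has a supremum, then the poset is a nonempty complete lattice. Indeed, the supremum of the lower bounds of a subset is its infimum.

\begin{lm}\label{lm:between}
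Let $L$ be a nonempty lattice, compact in a topology finer than its interval topology.
\begin{enumerate}
\item\label{it:between} Let $A\le Q$ be subsets of $L$, possibly empty. Let $C\subset L$ be a nonempty closed set with $c\vee a\in C$ and $c\wedge q\in C$ for all $c\in C$, $a\in A$, $q\in Q$. Then some $p\in C$ satisfies $A\le p\le Q$.
\item\label{it:inf} Every subset $Q$ of $L$ has an infimum in $L$.
\end{enumerate}
\end{lm}
\begin{proof}
(1) Take $c\in C$. Given $a_1,\dots,a_m\in A$ and $q_1,\dots,q_n\in Q$, the element
\[(c\vee a_1\vee\dots\vee a_m)\wedge q_1\wedge\dots\wedge q_n\]
of $C$ lies above each $a_k$ and below each $q_l$. So the closed sets $C$, $\{x:x\ge a\}$ for $a\in A$, and $\{x:x\le q\}$ for $q\in Q$ have the finite intersection property. By compactness they have a common point.

(2) Apply (1) with $C=L$ and with $A$ the set of lower bounds of $Q$.
\end{proof}

\section{Supermodular games}\label{sec:game}
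\begin{df}\label{df:game}
A \emph{game} $G$ consists of a nonempty set $N$, a lattice $S_i$ for each $i\in N$, a nonempty sublattice $S\subset\prod_iS_i$, and a function $f_i:S\to\R$ for each $i\in N$.
\end{df}
In \cite{Yu24a} the projections $S\to S_i$ are also assumed to be onto. We do not use this, but both examples below satisfy it.

Write $x_{-i}=(x_j)_{j\ne i}$ and $S_{-i}=\{x_{-i}:x\in S\}$. We record the deviations and the best responses of player $i$ at $x\in S$ as whole profiles:
\[D_i(x)=\{y\in S:y_{-i}=x_{-i}\},\qquad B_i(x)=\argmax_{y\in D_i(x)}f_i(y).\]
Both sets depend only on $x_{-i}$. For a nonempty subset $I\subset N$, put
\[E_I=\{x\in S:x\in B_i(x)\text{ for every }i\in I\},\]
with the order inherited from $S$. The set of Nash equilibria is $E=E_N$. We say that $B_i$ is \emph{increasing} if, for all $x\le y$ in $S$,
\begin{equation}\label{eq:inc}
p\in B_i(x),\ q\in B_i(y)\quad\Longrightarrow\quad p\wedge q\in B_i(x),\ p\vee q\in B_i(y).
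\end{equation}

\begin{df}\label{df:super}
The game $G$ is \emph{supermodular} if, for every $i\in N$ and all $p,q\in S$ with $p_{-i}\le q_{-i}$,
\begin{equation}\label{eq:super}
f_i(p)+f_i(q)\le f_i(p\wedge q)+f_i(p\vee q).
\end{equation}
It is \emph{weakly supermodular} if \eqref{eq:super} holds for those of these pairs that satisfy $p_{-i}=q_{-i}$ or $q_i\le p_i$.
\end{df}

\begin{rk}
The case $p_{-i}=q_{-i}$ says that $f_i$ is supermodular on each $D_i(x)$. The case $q_i\le p_i$ says that $f_i$ has increasing differences on each rectangle $\{q_i,p_i\}\times\{p_{-i},q_{-i}\}$ contained in $S$. So weak supermodularity is the literal content of \cite[Definition 3.8]{Yu24a}. Condition \eqref{eq:super} is not new: for games in product form, an ordinal version is used by Veinott (see \cite[Section 6]{Yu24b}).
\end{rk}

The first case of the next lemma is the classical hypothesis; compare \cite[p.178]{Top98}.

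\begin{lm}\label{lm:classical}
The game $G$ is supermodular in each of the following cases.
\begin{enumerate}
\item Each $f_i$ extends to a function on $S_i\times S_{-i}$ that is supermodular in the first variable and has increasing differences.
\item $G$ is weakly supermodular and $S=\prod_iS_i$.
\item $G$ is weakly supermodular and each $S_i$ is a chain.
\end{enumerate}
\end{lm}
\begin{proof}
Write $p=(a,s)$ and $q=(b,t)$, where $a,b\in S_i$ and $s\le t$. In case (1), increasing differences and then supermodularity give
\[f_i(a,s)-f_i(a\wedge b,s)\le f_i(a,t)-f_i(a\wedge b,t)\le f_i(a\vee b,t)-f_i(b,t),\]
which is \eqref{eq:super}. Case (2) is contained in case (1). In case (3), either $b\le a$ and \eqref{eq:super} is assumed, or $p\le q$ and \eqref{eq:super} is trivial.
\end{proof}

\begin{lm}\label{lm:inc}
In a supermodular game, every $B_i$ is increasing.
\end{lm}
\begin{proof}
Let $x\le y$, $p\in B_i(x)$ and $q\in B_i(y)$. Then $p\wedge q\in D_i(x)$ and $p\vee q\in D_i(y)$, so $f_i(p\wedge q)\le f_i(p)$ and $f_i(p\vee q)\le f_i(q)$. By \eqref{eq:super}, both inequalities are equalities.
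\end{proof}

For weakly supermodular games, both conclusions of Statement \ref{st:Yu} can fail.

\begin{eg}[The equilibria do not form a lattice]\label{eg:finite}
Let $N=\{1,2\}$. Take $S_1=\{0,1\}^2$ and $S_2=\{0,1\}$ with the discrete topologies, and put
\[S=\{((s,t),t):s,t\in\{0,1\}\},\qquad f_1((s,t),t)=|s-t|,\qquad f_2=0.\]
The set $S$ is a sublattice. Each $D_1(x)$ is a chain, so $f_1$ is supermodular on it. The strategy of player 1 determines that of player 2, so $S$ contains no rectangle with four distinct corners. Hence the game is weakly supermodular, and the topological hypotheses are trivially satisfied. But $E$ consists of the two incomparable profiles $((1,0),0)$ and $((0,1),1)$.
\end{eg}

\begin{eg}[There is no equilibrium]\label{eg:empty}
Let $N=\{1,2\}$. Take $S_1=S_2=\prod_{n\ge1}[0,1]$ with the product order and topology, and put
\[S=\{(s,t):|s_n-t_n|\le 1/n\text{ for all }n\ge1\}.\]
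This is a closed compact sublattice, on which $\limsup s_n=\limsup t_n$. Let $\varepsilon(s,t)=-1$ if this common value is $1$, and $\varepsilon(s,t)=1$ otherwise. Define
\[f_1(s,t)=\varepsilon(s,t)\sum_n2^{-n}s_n,\qquad f_2(s,t)=\varepsilon(s,t)\sum_n2^{-n}t_n.\]
No feasible unilateral deviation changes $\varepsilon$. So $\varepsilon$ is constant on each $D_i(x)$ and on each rectangle in $S$. It follows that $f_i$ is continuous on $D_i(x)$, and that the inequalities of weak supermodularity hold with equality.

At an equilibrium with $\varepsilon=1$, we would have $s_n=\min(1,t_n+1/n)$ and $t_n=\min(1,s_n+1/n)$ for all $n$. This forces $s_n=t_n=1$, so $\varepsilon=-1$. In the same way, an equilibrium with $\varepsilon=-1$ would have $s_n=t_n=0$ for all $n$, so $\varepsilon=1$. Thus $E$ is empty.
\end{eg}

\section{Main results}\label{sec:main}
Let $G$ be a game as in Definition \ref{df:game}. Each $S_i$ carries a topology $\tau_i$, and $S$ carries the topology induced by their product.

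\begin{as}\label{as}\hfill
\begin{itemize}
\item Each $\tau_i$ contains the interval topology of $S_i$.
\item The space $S$ is compact.
\item For all $i\in N$ and $x\in S$, the function $y_i\mapsto f_i(y_i,x_{-i})$ is upper semicontinuous on $\{y_i\in S_i:(y_i,x_{-i})\in S\}$.
\end{itemize}
\end{as}

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{as} holds, and let $I$ be any nonempty subset of $N$. If $G$ is supermodular, or more generally if $B_i$ is increasing for every $i\in I$, then $E_I$ is a nonempty complete lattice. For $I=N$, this is the set of Nash equilibria.
\end{thm}

\begin{proof}
By Lemma \ref{lm:inc}, in either case \eqref{eq:inc} holds for all $i\in I$. The sets $\{y\in S:y_j\ge x_j\}$ and $\{y\in S:y_j\le x_j\}$ are closed in $S$. Taking intersections shows that $\{y\in S:y\ge x\}$, $\{y\in S:y\le x\}$ and $D_i(x)$ are closed. So Lemma \ref{lm:between} applies to $S$. Moreover, $f_i$ is upper semicontinuous on the nonempty compact set $D_i(x)$, so $B_i(x)$ is nonempty and closed in $S$.

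Fix $A\subset E_I$, possibly empty. Call $u\in S$ \emph{high} if
\[\text{for every }i\in I\text{ there is }q\in B_i(u)\text{ with }A\le q\le u.\]
Let $z$ be the infimum in $S$ of the high profiles, given by Lemma \ref{lm:between}~(\ref{it:inf}). Then $A\le z$. Every upper bound of $A$ in $E_I$ is high, hence lies above $z$. It is therefore enough to prove that $z\in E_I$, for then $z$ is the supremum of $A$ in $E_I$.

We first claim that, for all $i\in I$ and $x\in S$,
\begin{equation}\label{eq:claim}
A\le x\le z\quad\Longrightarrow\quad\text{some }p\in B_i(x)\text{ satisfies }A\le p\le z.
\end{equation}
Let $Q$ be the set of all $q\ge A$ that belong to $B_i(u)$ for some high $u$. Each $a\in A$ satisfies $a\in B_i(a)$ and $a\le x$, and each high $u$ satisfies $x\le u$. So by \eqref{eq:inc}, the set $B_i(x)$ is stable under joins with elements of $A$ and under meets with elements of $Q$. Lemma \ref{lm:between}~(\ref{it:between}) gives $p\in B_i(x)$ with $A\le p\le Q$. Every high profile lies above an element of $Q$, so $p\le z$. This proves \eqref{eq:claim}.

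Now fix $i\in I$. By \eqref{eq:claim}, there is $w\in B_i(z)$ with $A\le w\le z$. We check that $w$ is high. For player $i$ we may take $q=w$, because $B_i(w)=B_i(z)$. For $j\in I\setminus\{i\}$, \eqref{eq:claim} gives $q\in B_j(w)$ with $A\le q\le z$. Then $q_j\le z_j=w_j$ and $q_{-j}=w_{-j}$, so $q\le w$. Thus $w$ is high, and $z\le w$. Hence $z=w\in B_i(z)$. As $i\in I$ was arbitrary, $z\in E_I$.
\end{proof}

The full wording of \cite[Theorem 4.2]{Yu24a} also concerns the fixed points of the correspondences
\[Y_I(x)=\argmax_{y\in S(x)}\sum_{i\in I}f_i(y_i,x_{-i}),\]
where $I\subset N$ is finite and nonempty, and $S(x)$ is the set of $y\in S$ such that $(y_j,x_{-j})\in S$ for all $j\in N$.

\begin{cor}\label{cor:Y}
Under the hypotheses of Theorem \ref{thm:main}, if $I$ is finite, then $\{x\in S:x\in Y_I(x)\}$ is a nonempty complete lattice.
\end{cor}
\begin{proof}
We show that this set is $E_I$. If $x\in E_I$, then $y=x$ maximizes every term of the sum. Conversely, let $x\in Y_I(x)$, $i\in I$ and $y\in D_i(x)$. Then $y\in S(x)$, and the sum at $y$ minus the sum at $x$ equals $f_i(y)-f_i(x)$. So $f_i(y)\le f_i(x)$, and $x\in E_I$.
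\end{proof}

\begin{thebibliography}{Yu24a}
\bibitem[AF66]{AF66} R.~A. Al\`o and O.~Frink. Topologies of lattice products. \emph{Canadian Journal of Mathematics}, 18:1004--1014, 1966.
\bibitem[Bir40]{Bir} G.~Birkhoff. \emph{Lattice theory}. Colloquium Publications 25, American Mathematical Society, 1940 and later editions.
\bibitem[Ech05]{Ech05} F.~Echenique. A short and constructive proof of Tarski's fixed-point theorem. \emph{International Journal of Game Theory}, 33(2):215--218, 2005.
\bibitem[Nea26]{Nea26} P.~R. Neary. Equilibrium envelopes in supermodular games. arXiv:2611.24614, 2026.
\bibitem[NI55]{NI55} H.~Nikaid\^o and K.~Isoda. Note on non-cooperative convex games. \emph{Pacific Journal of Mathematics}, 5(S1):807--815, 1955.
\bibitem[Tar55]{Tar55} A.~Tarski. A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific Journal of Mathematics}, 5(2):285--309, 1955.
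\bibitem[Top79]{Top79} D.~M. Topkis. Equilibrium points in nonzero-sum $n$-person submodular games. \emph{SIAM Journal on Control and Optimization}, 17(6):773--787, 1979.
\bibitem[Top98]{Top98} D.~M. Topkis. \emph{Supermodularity and complementarity}. Princeton University Press, 1998.
\bibitem[Vei92]{Vei92} A.~F. Veinott. Lattice programming: qualitative optimization and equilibria. Unpublished notes, 1992.
\bibitem[Yu24a]{Yu24a} L.~Yu. Existence and structure of Nash equilibria for supermodular games. arXiv:2406.09582, 2024.
\bibitem[Yu24b]{Yu24b} L.~Yu. Nash equilibria of quasisupermodular games. arXiv:2406.13783, 2024.
\bibitem[Yu24c]{Yu24c} L.~Yu. Generalization of Zhou fixed point theorem. arXiv:2407.17884, 2024.
\bibitem[Zho94]{Zho94} L.~Zhou. The set of Nash equilibria of a supermodular game is a complete lattice. \emph{Games and Economic Behavior}, 7(2):295--300, 1994.
\end{thebibliography}
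\end{document}
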